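# Variance of Angles Revisited: Scoring All Points to Additive Error 1/n in Õ(dn^1.814) Real Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angle-based outlier detection scores a point by the variance of the angles (VOA) under which it sees pairs of other points. Scoring $n$ points of $\mathbb R^d$ directly takes cubic time. Sampling achieves additive error $\epsilon$ in time $\tilde O(nd/\epsilon^2)$, which is cubic again at $\epsilon=1/n$, the scale that matters for ordering neighboring scores.

We express the first two moments of the angles through logarithmic potentials of the lines spanned by the data. This yields a randomized algorithm that, for any set of distinct points and any $\epsilon\ge 1/n$, approximates all VOA values within $\pm\epsilon$ using $\tilde O(nd/\epsilon^{0.814})$ expected operations on real numbers. Here $\tilde O$ hides factors polylogarithmic in $n$, $1/\epsilon$ and the ratio of the largest to the smallest distance. In particular, error $1/n$ costs $\tilde O(dn^{1.814})$, and the exponent of $n$ stays below 2 for error $n^{-c}$ with any $c<1.157$. We also show that, under the strong exponential time hypothesis, no word-RAM algorithm is truly subquadratic in $n$ and polynomial in $d$ and the number of bits of precision.

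## 1 Introduction

Outlier detection asks for the points of a data set that do not fit with the rest. For high-dimensional data, Kriegel et al. [13] proposed to judge a point by angles. A point inside the cloud sees other points in many directions, while an outlier sees them in a narrow cone. The *variance of angles* (VOA) turns this observation into a parameter-free score. Its definition involves all triples of points, so direct evaluation takes cubic time.

Pham and Pagh [17] introduced FastVOA, which estimates all scores from random projections. Its guarantee for error $\epsilon$ uses about $\epsilon^{-2}$ projections. Sampling $\tilde O(\epsilon^{-2})$ pairs gives time $\tilde O(nd/\epsilon^2)$, and we know of no published worst-case bound for VOA with a better dependence on $\epsilon$. Pham [16] observed that the errors of FastVOA can spoil the outlier ranking. He proposed to replace VOA with L1-depth, a related score that takes quadratic time and can be accelerated by sampling.

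Two obstacles remain for VOA itself.

- Ranking requires high precision. All scores lie in $[0,\pi^2/4]$, so at least half of the gaps between consecutive scores are $O(1/n)$. At that precision, sampling is no faster than the cubic algorithm.
- Faster summation methods concern kernels of *two* points, whereas an angle depends on three and is not smooth on collinear triples. Even for two-point kernels, the high-dimensional methods of Phillips and Tai [19] and Charikar et al. [7] spend about $1/\epsilon$ operations per query. The subquadratic Gaussian matrix–vector product of Indyk et al. [11] requires a sparsity assumption.

This paper overcomes both obstacles. Suppose that $t\times t$ matrices can be multiplied in $O(t^\omega)$ operations, where $2<\omega\le3$, and put
$$\gamma=\frac{2(\omega-1)}{\omega+1}.$$
Our main result, Theorem 8, approximates the VOA of all points within any $\epsilon\ge1/n$ in $\tilde O(nd\,\epsilon^{-\gamma})$ expected real operations. The points must be distinct, and their spread enters polylogarithmically. There is no distributional or general-position assumption. The value $\omega=2.372$ [2] gives $\gamma<0.814$ and the following bounds, up to polylogarithmic factors.

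| Additive error | Sampling pairs | This paper |
|---|---|---|
| $\epsilon\ge1/n$ | $nd\,\epsilon^{-2}$ | $nd\,\epsilon^{-0.814}$ |
| $n^{-1/2}$ | $dn^2$ | $dn^{1.407}$ |
| $n^{-1}$ | $dn^3$ | $dn^{1.814}$ |

For polynomial spread and $d\le n^{0.18}$, error $1/n$ thus takes asymptotically fewer operations than there are pairs of points.

The starting point is a relationship between angles and distances. As a function of its apex, an angle is a signed sum of Gaussian kernels centered on the line through the other two points (Sect. 3). There are about $n^2$ such lines, so we keep a structured sample of them and correct the sampling error by random projections. We then sum the remaining Gaussians by matrix multiplication, using the fact that few centers of any one line are close to a given apex (Sect. 4).

## 2 Notation and Background

Let $\mathbb S\subset\mathbb R^d$ consist of $n\ge3$ points, scaled so that all pairwise distances lie in $[1,\Phi]$ for a known $\Phi$. Write $\Theta_{apb}\in[0,\pi]$ for the angle between $a-p$ and $b-p$.

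**Definition 1 ([16,17]).** *For $p\in\mathbb S$ and $k=1,2$, let $MOAk(p)$ be the mean of $\Theta_{apb}^k$ over ordered pairs of distinct points $a,b\in\mathbb S\setminus\{p\}$. Then $VOA(p)=MOA2(p)-MOA1(p)^2$.*

Fix $0<\epsilon<1/2$ and let $\Lambda=\log(n\Phi/\epsilon)$, with natural logarithms. The notation $\tilde O$ hides factors polynomial in $\Lambda$. Time counts operations on real numbers: arithmetic, comparisons, elementary functions, locating a number in a grid, and drawing uniform or normal variates. We do not analyze rounding errors.

**Lifting the Apex:** Regard $\mathbb R^d$ as a coordinate hyperplane of $\mathbb R^{d+1}$. Associate with each $p\in\mathbb S$ the *target* $x=(p,\epsilon)$. Every target has distance at least $\epsilon$ from every line spanned by $\mathbb S$. For a function $f(x,a,b)$, put
$$A_f(x)=\frac1{n^2}\sum_{a,b\in\mathbb S}f(x,a,b).$$

If $a,b\ne p$, then $|\Theta_{axb}-\Theta_{apb}|\le2\epsilon$. If exactly one of them is $p$, then $|\Theta_{axb}-\pi/2|\le\epsilon$. If $a=b$, the angle is zero. Hence
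$$n^2A_{\Theta^k}(x)=(n-1)(n-2)\,MOAk(p)+2(n-1)(\pi/2)^k+O(n^2\epsilon).\tag{1}$$

Write $r_a=\|a-x\|$, and define
$$\rho=\log(r_b/r_a),\qquad U(x,a,b)=\rho^2-\Theta_{axb}^2.$$
Then
$$A_{\Theta^2}(x)=\frac2n\sum_a\log^2r_a-2\Big(\frac1n\sum_a\log r_a\Big)^2-A_U(x).\tag{2}$$
The only three-point quantities left to estimate are $A_\Theta$ and $A_U$.

## 3 Angles and Their Relationship with Kernel Sums

### 3.1 Angles as Potentials of Lines

The following identities belong to classical planar potential theory. They hold in every dimension because three points span a plane. The first formula in (5) is the random hyperplane identity [9] on which FastVOA is based.

**Lemma 2.** *Let $x$ lie off the line through $a\ne b$. Put $y_\lambda=(1-\lambda)a+\lambda b$ and $\varphi(\lambda)=\log\|x-y_\lambda\|$. Then*
$$\Theta_{axb}=-\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{\varphi(\lambda)}{\lambda(1-\lambda)}\,d\lambda,\tag{3}$$
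$$U(x,a,b)=2\int_0^1\frac{\varphi(\lambda)-(1-\lambda)\varphi(0)-\lambda\varphi(1)}{\lambda(1-\lambda)}\,d\lambda.\tag{4}$$
*If $g$ is a standard normal vector, $\xi_a=\langle g,a-x\rangle$ and $\xi_b=\langle g,b-x\rangle$, then*
$$\Theta_{axb}=\pi\Pr[\xi_a\xi_b<0],\qquad U(x,a,b)=\mathbf E\big[\log^2|\xi_b/\xi_a|-\pi^2\mathbf 1_{\xi_a\xi_b<0}\big].\tag{5}$$

*Proof.* Identify the plane of the three points with $\mathbb C$ by a similarity, so that $a=0$, $b=1$ and $x=\zeta$ with $\operatorname{Im}\zeta>0$. This adds a constant to $\varphi$, which changes neither integral.

The function $\log(\lambda-\bar\zeta)$ is analytic in the closed upper half-plane and grows logarithmically. Taking half residues at 0 and 1 gives
$$\mathrm{p.v.}\!\int_{\mathbb R}\frac{\log(\lambda-\bar\zeta)}{\lambda(1-\lambda)}\,d\lambda=\pi i\big(\log(-\bar\zeta)-\log(1-\bar\zeta)\big).$$
The real part of the right side is $-\pi\Theta_{axb}$, proving (3).

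For $|\operatorname{Im}w|<\pi$, let
$$F(w)=\int_0^1\frac{\log(1-\lambda+\lambda e^w)-\lambda w}{\lambda(1-\lambda)}\,d\lambda.$$
Then $F(0)=0$ and $F'(w)=\int_0^1\frac{e^w-1}{1+\lambda(e^w-1)}\,d\lambda=w$, so $F(w)=w^2/2$. At $w=\rho+i\Theta_{axb}$ we have $|1-\lambda+\lambda e^w|=\|x-y_\lambda\|/r_a$. Taking real parts proves (4).

Finally, $\xi_b/\xi_a$ is distributed as $e^\rho(\cos\Theta+C\sin\Theta)$, where $C$ is standard Cauchy. Its density is the Poisson kernel of the upper half-plane at $e^{\rho+i\Theta}$. The harmonic functions $\operatorname{Im}\log z$ and $\operatorname{Re}(\log^2z)$ grow only polylogarithmically at 0 and $\infty$, so they equal the Poisson integrals of their boundary values. This is (5). □

### 3.2 From Potentials to Gaussians

We first record a standard exponential-sum approximation.

**Lemma 3.** *There are an explicit set $\Sigma$ of $O(\Lambda^2)$ bandwidths and a number $c_0=O(\Lambda)$ such that*
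$$\log r=c_0-\frac1\Lambda\sum_{\sigma\in\Sigma}e^{-r^2/\sigma^2}+O(\epsilon)\qquad\text{whenever }|\log r|\le4\Lambda.$$

*Proof.* Frullani's integral gives
$$\log r=\int_{\mathbb R}\big(\exp(-e^{-2s})-\exp(-r^2e^{-2s})\big)\,ds.$$
In the strip $|\operatorname{Im}s|\le\pi/8$, the integrand is analytic and is $O(\min\{1,e^{8\Lambda-2|\operatorname{Re}s|}\})$. Its absolute integral on each horizontal line is therefore $O(\Lambda)$.

For a uniformly decaying analytic function in a strip of half-width $\alpha$, with horizontal absolute integrals at most $W$, the trapezoidal rule of step $h$ has error at most $2W/(e^{2\pi\alpha/h}-1)$ [20, Theorem 5.1]. Take $h=1/\Lambda$, discard the nodes with $|s|>6\Lambda$, and put $\sigma=e^s$. □

The next lemma discretizes the lines. Property (ii) is what later allows us to handle nearly collinear triples at no polynomial cost.

**Lemma 4.** *For $f\in\{\Theta,U\}$ there is an explicit number $c_f$ with the following property. Given distinct $a,b\in\mathbb S$ and an integer $Q\ge1$, one can generate in time $\tilde O(dQ)$ random functions*
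$$G_\sigma(x)=\sum_jw_je^{-\|x-y_j\|^2/\sigma^2},\qquad\sigma\in\Sigma,$$
*each with $\tilde O(Q)$ terms and $\sum_j|w_j|=\tilde O(1)$, such that for every target $x$:*

*(i) $|f(x,a,b)-c_f-\sum_\sigma\mathbf EG_\sigma(x)|=\tilde O(\epsilon)$ and $\mathbf{Var}\,G_\sigma(x)=\tilde O(Q^{-2})$;*

*(ii) for $R\ge1$, the expected number of terms of $G_\sigma$ with $\|x-y_j\|\le R\sigma$ is $\tilde O(R)$.*

*Proof.* Put $\delta=e^{-2\Lambda}$, $s(\lambda)=\min\{|\lambda|,|1-\lambda|\}$ and $\Omega=\{\lambda:\delta\le s(\lambda)\le1/\delta\}$. Since $\|x-y_\lambda\|\ge\epsilon$, the function $\varphi$ is $(\Phi/\epsilon)$-Lipschitz. Also $|\varphi(\lambda)|\le\Lambda+\log(2+|\lambda|)$. Restricting (3) and (4) to $\Omega$ therefore changes them by $O(\delta\Phi/\epsilon+\delta\Lambda)=O(\epsilon)$.

Thus $f=\int\varphi\,d\nu+O(\epsilon)$ for a signed measure $\nu$ of total variation $O(\Lambda)$ that does not depend on $x,a,b$. Its continuous part is a constant multiple of $d\lambda/(\lambda(1-\lambda))$ on $\Omega$ or on $\Omega\cap[0,1]$. For $f=U$ it also has atoms at 0 and 1. Lemma 3 gives
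$$f=c_0\nu(\mathbb R)-\frac1\Lambda\sum_{\sigma\in\Sigma}\int e^{-\|x-y_\lambda\|^2/\sigma^2}\,d\nu(\lambda)+O(\Lambda\epsilon).$$
Set $c_f=c_0\nu(\mathbb R)$. Fix $\sigma$ and put $\ell=\sigma/\|a-b\|$. The integrand has the form $\kappa e^{-(\lambda-\lambda_0)^2/\ell^2}$, where $0\le\kappa\le1$ and $\lambda_0$ is real. We keep the atoms and split the continuous part in two.

*The near part, $s(\lambda)\le Q\ell$.* Cut it at $1/2$, at the multiples of $\ell$, and at the points with $s(\lambda)=2^i\delta$. This produces $O(Q+\Lambda)$ intervals $I$ with $|I|\le\min\{\ell,\min_Is\}$.

Consider the complex disc of radius $|I|$ about the midpoint of $I$. There the Gaussian has modulus at most $e$, and $|\lambda(1-\lambda)|$ varies by at most a constant factor. Apply the Clenshaw–Curtis rule with $q=\lceil2\Lambda\rceil$ nodes to the Gaussian times the density. This rule has positive weights and is exact below degree $q$. By Taylor approximation on the disc, its error is $O(2^{-q})|\nu|(I)$. The resulting Gaussians have total absolute weight $O(|\nu|(I))$.

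*The far part, $s(\lambda)>Q\ell$.* Here the density of $|\nu|$ is $O(1/(Q\ell))$. Let $W$ be the total mass of the continuous part of $|\nu|$; it is of order $\Lambda$. Draw $Q$ independent points from that part, normalized to a probability measure. Keep those in the far part, with weights $\pm W/Q$ according to the sign of $\nu$. This estimate is unbiased, and its variance is at most
$$\frac WQ\cdot O\Big(\frac1{Q\ell}\Big)\int_{\mathbb R}e^{-2(\lambda-\lambda_0)^2/\ell^2}\,d\lambda=O(W/Q^2).$$
Multiplying all weights by $-1/\Lambda$ defines $G_\sigma$ and proves (i).

The condition $\|x-y_\lambda\|\le R\sigma$ confines $\lambda$ to an interval of length $2R\ell$. That interval meets $O(R+\Lambda)$ near intervals and contains $O(R)$ far samples in expectation. This proves (ii). □

## 4 Sampling Algorithms for the Moments of Angles

### 4.1 Sampling Pairs and Correcting by Projections

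Let $1\le B\le n^2$ be an integer. Give each $a\in\mathbb S$ two labels $h(a),h'(a)\in\{1,\dots,B\}$, all independent and uniform. Define
$$\mathcal E=\{(a,b):h(a)=h'(b)\},\qquad m=\mathbf E|\mathcal E|=n^2/B.$$
An average over $\mathcal E$ is an incomplete U-statistic in the sense of Blom [5]. We use one-dimensional projections, as in [17] and in sliced kernel summation [10], as a control variate for it. The block structure of $\mathcal E$ makes the cost of the correction independent of $m$.

**Lemma 5.** *Let $f\in\{\Theta,U\}$ and let $T\ge1$ be an integer. In time $\tilde O(ndT)$ one can compute corrections $C_f(x)$ for all targets such that*
$$\mathbf E\Big(A_f(x)-\frac1m\sum_{(a,b)\in\mathcal E}f(x,a,b)-C_f(x)\Big)^2=\tilde O\Big(\frac1{mT}+\epsilon^2\Big).$$
*If $B=1$, the error is zero.*

*Proof.* Put $L=5\Lambda$. Draw a standard normal vector $g$ and independent uniform $v,v'\in[-L,L]$. With $I_v(a)=\mathbf 1_{|\xi_a|\le e^v}$, define
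$$\tilde\Theta=\frac\pi2(1-\operatorname{sgn}\xi_a\operatorname{sgn}\xi_b),\qquad\tilde U=4L^2\big(I_v(a)-I_v(b)\big)\big(I_{v'}(a)-I_{v'}(b)\big)-\pi\tilde\Theta.$$

Averaged over $v,v'$, the first term of $\tilde U$ is the squared difference of $\log|\xi_a|$ and $\log|\xi_b|$, each clipped to $[-L,L]$. We have $|\log r_a|\le\Lambda$, and a standard normal $Z$ satisfies $\Pr[\,|\log|Z||>s\,]\le2e^{-s}$. Clipping thus changes the expectation by $O(\epsilon)$. By (5), $\mathbf E\tilde f=f+O(\epsilon)$. Also $|\tilde f|=O(\Lambda^2)$.

Let $\bar f$ be the mean of $T$ independent copies of $\tilde f$, drawn independently of the labels. Then $\mathbf E(f-\bar f)^2=\tilde O(1/T+\epsilon^2)$ for each triple. Set
$$C_f(x)=A_{\bar f}(x)-\frac1m\sum_{(a,b)\in\mathcal E}\bar f(x,a,b).$$
The error in the statement is the sampling error of $\mathcal E$ for the function $f-\bar f$. The events $(a,b)\in\mathcal E$ have probability $1/B$ and are pairwise independent. Given $\bar f$, the error therefore has mean zero and variance $(1-1/B)A_{(f-\bar f)^2}(x)/m$. This proves both error claims.

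Each $\tilde f$ is a sum of $O(1)$ products $\psi(\xi_a)\psi'(\xi_b)$ of step functions with at most two jumps. With $s=\langle g,x\rangle$, the sum of such a product over $\mathcal E$ is
$$\sum_{i=1}^B\Big(\sum_{h(a)=i}\psi(\langle g,a\rangle-s)\Big)\Big(\sum_{h'(b)=i}\psi'(\langle g,b\rangle-s)\Big).$$
Sweep $s$ along the real line, storing the inner sums for the labels that occur. There are $O(n)$ events. Each changes one inner sum, so the total can be updated in constant time. All targets are handled in time $O(nd+n\log n)$. The sum over all pairs is the case of a single label. □

### 4.2 Summing the Gaussians

We need a subroutine for Gaussian sums that may have many more centers than targets. Its first step approximates a power of the inner product. The construction combines Nyström approximation [22], applied one factor at a time as in a tensor train [15], with tensor sketching [18] in recursive form [1]. The use of fast matrix multiplication on sums of tensor powers follows Valiant [21].

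**Lemma 6.** *Let $x_1,\dots,x_n,y_1,\dots,y_N$ lie in the unit ball of $\mathbb R^d$, and let $k,t$ be positive integers with $2k\le t\le N$. There is a random function $P$ such that, for each $x=x_i$,*
$$\frac1N\sum_j\mathbf E\big(P(x,y_j)-\langle x,y_j\rangle^k\big)^2\le\frac{8k^3}{t^2}.$$
*One can construct $P$ and then, for any given weights $c_j$, compute all $n$ sums $\sum_jc_jP(x_i,y_j)$ in total time $O(kd(n+N)t^{\omega-1})$.*

*Proof.* Let $u_0(x)=z_0(x)$ be the first unit vector of $\mathbb R^t$. For $i=1,\dots,k$, put $v_i(x)=u_{i-1}(x)\otimes x$ and proceed as follows. Choose $r$ uniformly from $\{0,\dots,t-1\}$. Form a $t\times td$ matrix $V_i$ whose first $r$ rows are the vectors $v_i(y)$ of independent uniform $y\in\{y_1,\dots,y_N\}$, and whose other rows are zero. Factor $I+V_iV_i^\top=L_iL_i^\top$, and set $u_i(x)=L_i^{-1}V_iv_i(x)$.

By the Woodbury identity,
$$D_i(x,y):=\langle v_i(x),v_i(y)\rangle-\langle u_i(x),u_i(y)\rangle=v_i(x)^\top(I+V_i^\top V_i)^{-1}v_i(y).$$
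In particular, $\|u_i(x)\|\le\|v_i(x)\|\le1$. Telescoping gives
$$\langle x,y\rangle^k=\langle u_k(x),u_k(y)\rangle+\sum_{i=1}^kD_i(x,y)\langle x,y\rangle^{k-i}.\tag{6}$$

We claim that $\mathbf ED_i(x,y)^2\le2/t$ for a fresh uniform $y$. Condition on the earlier stages and write $v=v_i(x)$. Let $H_r$ be the matrix $(I+V_i^\top V_i)^{-1}$ after $r$ sampled rows, and let $v'$ be the next row. The Sherman–Morrison formula yields
$$v^\top H_rv-v^\top H_{r+1}v=\frac{(v^\top H_rv')^2}{1+v'^\top H_rv'}\ge\frac12(v^\top H_rv')^2.$$
The left sides sum to at most 1 over $0\le r<t$. Taking expectations and averaging over $r$ proves the claim.

Independently, put $z_i(x)=S_i(z_{i-1}(x)\otimes x)$, where the $t\times td$ matrices $S_i$ have independent uniform entries $\pm t^{-1/2}$. For such a matrix and fixed vectors $\alpha,\beta$, the product $\langle S\alpha,S\beta\rangle$ has mean $\langle\alpha,\beta\rangle$, and
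$$\mathbf{Var}\langle S\alpha,S\beta\rangle\le\tfrac2t\|\alpha\|^2\|\beta\|^2,\qquad\mathbf E\|S\alpha\|^2\|S\beta\|^2\le(1+\tfrac2t)\|\alpha\|^2\|\beta\|^2.$$
By induction, $\langle z_i(x),z_i(y)\rangle$ has mean $\langle x,y\rangle^i$ and variance at most $(1+2/t)^i-1\le4k/t$.

Define $P$ by replacing $\langle x,y\rangle^{k-i}$ in (6) with $\langle z_{k-i}(x),z_{k-i}(y)\rangle$. By independence, each of the $k$ error terms has mean square at most $(2/t)(4k/t)$. Minkowski's inequality gives the error bound.

For the running time, write $z=z_{k-i}$ and observe that
$$\sum_jc_j\langle v_i(x),v_i(y_j)\rangle\langle z(x),z(y_j)\rangle=v_i(x)^\top\Big(\sum_jc_jv_i(y_j)z(y_j)^\top\Big)z(x).$$
The same holds with $u_i$ in place of $v_i$. Each stage thus needs $O(1)$ matrix products whose three dimensions are at most $n+N$, $td$ and $t$. Splitting them into $t\times t$ blocks costs $O(d(n+N)t^{\omega-1})$. The triangular factorization and inversion cost $O(t^\omega)$ [6]. □

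We now halve the list of centers repeatedly, as in coreset constructions [19], and estimate the effect of each halving by Lemma 6. This is a multilevel Monte Carlo scheme [8]. Random space partitions are also used for kernel sums in [7]. In the next lemma, $\tilde O$ hides powers of $\log((n+N)/\epsilon)$.

**Lemma 7.** *There is a radius $R=\tilde O(1)$ with the following property. Given $n$ targets, $N$ centers $y_j$, weights with $\sum_j|w_j|\le1$, and $M\ge1$, one can estimate $\sum_jw_je^{-\|x-y_j\|^2}$ at all targets in expected time*
$$\tilde O\Big(d\big(N+n\epsilon^{-\gamma}+M^{(3-\omega)/2}\epsilon^{1-\omega}\big)\Big).$$
*For each target with at most $M$ centers within distance $R$, the error is at most $\epsilon$ with probability at least $0.9$.*

*Proof.* *Localization.* Project all points randomly to $D=O(\log(n+N))$ dimensions. With probability $0.99$, all distances are preserved within a factor of 2 [12]. Put $R_0=\sqrt{\log(10/\epsilon)}$ and partition the images by a randomly shifted grid of side $400R_0D$. The ball of radius $2R_0$ about the image of a fixed target $x$ is cut with probability at most $0.01$.

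Condition on a partition for which neither failure occurs. Every cell then has original diameter at most $R=800R_0D^{3/2}$, and centers outside the cell of $x$ contribute at most $\epsilon/10$.

In each cell, move the origin to one of its points. Write $\hat x=x/\|x\|$, with $\hat0=0$, and let $\alpha_l(x)\ge0$ satisfy $\alpha_l(x)^2=e^{-2\|x\|^2}(2\|x\|^2)^l/l!$. Then
$$e^{-\|x-y\|^2}=\sum_{l\ge0}\alpha_l(x)\alpha_l(y)\langle\hat x,\hat y\rangle^l.$$
The numbers $\alpha_l(x)^2$ are Poisson probabilities with mean at most $2R^2$. By Cauchy–Schwarz, truncating at some $k=O(R^2)$ causes error at most $\epsilon/10$. Let $K(x,y)$ be the truncated series for points in the same cell, and zero otherwise. Note that $|K|\le1$.

*Halving.* Delete the weights smaller than $\tau_0=\epsilon/(10N)$ in absolute value, at a cost of $\epsilon/10$. Process the levels $\tau=\tau_0,2\tau_0,\dots$ while $\tau<\epsilon^\gamma$. There are $J=\tilde O(1)$ levels.

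At the start of level $\tau$, every nonzero weight has $|w_j|\ge\tau$. Call a remaining center *light* if $|w_j|<2\tau$. Choose an integer $t\ge2k$, specified below, and build an approximation $\tilde K$ on the light centers. In a cell with fewer than $t$ light centers, take $\tilde K=K$. In any other cell, approximate the powers $1\le l\le k$ by Lemma 6. If the cell of $x$ has $N_x$ light centers, Minkowski's inequality gives
$$\sum_{j\text{ light}}\mathbf E\big(K(x,y_j)-\tilde K(x,y_j)\big)^2\le8k^5N_x/t^2.$$

Next draw independent uniform signs $s_j$. For every target, record $-\sum_{j\text{ light}}s_jw_j\tilde K(x,y_j)$. Replace each light weight by $(1+s_j)w_j$. After the last level, evaluate the remaining sum with $K$ directly and add all recorded values.

*Error.* The procedure would be exact for $K$ if $\tilde K=K$. The error of one level is $\sum_js_jw_j(K-\tilde K)(x,y_j)$. Halving preserves the expected total absolute weight, so the expected number of centers at level $\tau$ is at most $1/\tau$. Also $N_x\le M$ for the targets covered by the statement. Since the signs are independent of $\tilde K$, the mean square error of the level is at most
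$$32k^5\mu_\tau/t^2,\qquad\text{where }\mu_\tau=\min\{M\tau^2,\tau\}.$$
Take $t=2k+\lceil60Jk^{5/2}\sqrt{\mu_\tau}/\epsilon\rceil$. The total random error then has root mean square at most $\epsilon/10$. Chebyshev's inequality and the earlier bounds give error at most $\epsilon$ with probability at least $0.9$.

*Time.* Level $\tau$ costs $\tilde O(d(n+\min\{N,1/\tau\})t^{\omega-1})$ in expectation. Since $\mu_\tau\le\epsilon^\gamma$ and $(2-\gamma)(\omega-1)/2=\gamma$, we have $t^{\omega-1}=\tilde O(\epsilon^{-\gamma})$. This bounds the contribution of the targets. The centers contribute
$$\tilde O\big(dN+d\,\tau^{-1}\mu_\tau^{(\omega-1)/2}\epsilon^{1-\omega}\big).$$
For $2<\omega\le3$, the function $\tau^{-1}\mu_\tau^{(\omega-1)/2}$ is largest at $\tau=1/M$, where it equals $M^{(3-\omega)/2}$. The final direct evaluation involves at most $\epsilon^{-\gamma}$ centers in expectation. □

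Rescaling extends Lemma 7 to any bandwidth and any total weight. Taking medians of $O(\log(1/\beta))$ runs reduces its failure probability to $\beta$.

## 5 Computing the Variance of Angles

### 5.1 The Algorithm and Its Guarantee

**Parameter Setting:** We use
$$T=\big\lceil(n\epsilon^2)^{-2/(5-\omega)}\big\rceil,\qquad B=\max\{1,\lfloor n^2\epsilon^2T\rfloor\},\qquad m=\frac{n^2}B,\qquad Q=\Big\lceil\frac1{\epsilon\sqrt m}\Big\rceil.$$
Since $\epsilon^2T\le1$, we have $B\le n^2$. We always have $mT\le2\epsilon^{-2}$, and $mT\ge\epsilon^{-2}$ unless $B=1$.

> **Algorithm 1. LineVOA$(\mathbb S,\epsilon)$**
>
> 1. Draw the labels defining $\mathcal E$. If their counts show that $|\mathcal E|>100m$, output zeros and stop.
> 2. For $f\in\{\Theta,U\}$, compute the corrections $C_f$ of Lemma 5.
> 3. For each $f$ and each $(a,b)\in\mathcal E$ with $a\ne b$, independently generate the functions $G_\sigma^{a,b}$ of Lemma 4.
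> 4. Estimate $A_f$ at all targets by $C_f+\frac1m\sum_{(a,b)}\big(c_f+\sum_\sigma G_\sigma^{a,b}\big)$, summing over the pairs of Step 3. Use one call of Lemma 7 for each $f$ and $\sigma$.
> 5. Estimate $\frac1n\sum_a\log r_a$ and $\frac1n\sum_a\log^2r_a$ by Lemmas 3 and 7, or compute them directly if $n<\epsilon^{-\gamma}$.
> 6. Obtain $MOA1$, $MOA2$ and $VOA$ from (1) and (2).

**Theorem 8.** *Let $2<\omega\le3$ be such that $t\times t$ matrices can be multiplied in $O(t^\omega)$ operations, and let $\gamma=2(\omega-1)/(\omega+1)$. Given $n\ge3$ points of $\mathbb R^d$ with pairwise distances in $[1,\Phi]$, and $0<\epsilon<1/2$, one can approximate $MOA1$, $MOA2$ and $VOA$ at all points within $\pm\epsilon$, with probability at least $1-1/n$, in an expected number of real operations*
$$\tilde O\Big(nd\big(\epsilon^{-\gamma}+(n\epsilon^2)^{-2/(5-\omega)}\big)\Big).$$
*For $\epsilon\ge1/n$, this is $\tilde O(nd\,\epsilon^{-\gamma})$.*

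*Proof.* We show that one run has error $\tilde O(\epsilon)$ at a fixed point with probability at least $3/4$. Dividing $\epsilon$ by a polylogarithmic factor and taking medians of $O(\log n)$ runs then proves the accuracy claim.

*Error.* Step 1 stops with probability at most $0.01$. By Lemma 5 and the parameter setting, the corrected average over $\mathcal E$ estimates $A_f(x)$ with mean square error $\tilde O(\epsilon^2)$. Pairs with $a=b$ have $f=0$ and may be omitted from that average.

Now condition on a set $\mathcal E$ with $|\mathcal E|\le100m$. By Lemma 4(i) and independence across pairs, Step 3 adds bias $\tilde O(\epsilon)$ and variance $\tilde O(1/(mQ^2))=\tilde O(\epsilon^2)$.

Each call in Step 4 has $N=\tilde O(mQ)$ centers of total absolute weight $\tilde O(1)$. By Lemma 4(ii), only $\tilde O(m)$ of them lie within distance $R\sigma$ of $x$ in expectation. There are $\tilde O(1)$ calls. By Markov's inequality, a suitable $M=\tilde O(m)$ bounds all these counts with probability $0.99$. Lemma 7, amplified by medians, then makes all calls accurate within $\tilde O(\epsilon)$ with probability $0.99$.

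In Step 5, Lemma 3 and its square express $\log r$ and $\log^2r$, up to error $\tilde O(\epsilon)$, as constants plus $\tilde O(1)$ Gaussians of total absolute weight $\tilde O(1)$. Lemma 7 applies with $N=M=n$.

All estimated quantities are bounded by $O(\Lambda^2)$, so Step 6 increases errors by at most a polylogarithmic factor. Chebyshev's inequality and a union bound complete the error analysis.

*Time.* Steps 1 and 2 take $\tilde O(ndT)$. The choice of $T$ gives $T^{(5-\omega)/2}\ge1/(n\epsilon^2)$, and hence
$$m^{(3-\omega)/2}\epsilon^{1-\omega}=O\big(\epsilon^{-2}T^{-(3-\omega)/2}\big)=O(nT).$$
Since $(3-\omega)/2\le1/2$, we also have
$$mQ\le m+\sqrt m/\epsilon=O(\epsilon^{-2}T^{-1/2})=O(nT).$$
Steps 3 and 4 therefore take $\tilde O(nd(\epsilon^{-\gamma}+T))$.

If $n\ge\epsilon^{-\gamma}$, then $n^{(3-\omega)/2}\epsilon^{1-\omega}=n(n\epsilon^2)^{-(\omega-1)/2}\le n\epsilon^{-\gamma}$, so Step 5 takes $\tilde O(nd\,\epsilon^{-\gamma})$. Otherwise its direct evaluation takes $O(n^2d)=O(nd\,\epsilon^{-\gamma})$.

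Finally, $\epsilon\ge1/n$ implies $(n\epsilon^2)^{-1}\le1/\epsilon$. The inequality $2/(5-\omega)\le\gamma$ is equivalent to $(\omega-2)(\omega-3)\le0$, so the first term dominates. □

**Discussion:** With schoolbook matrix multiplication, Theorem 8 already gives $\tilde O(nd/\epsilon)$ for $\epsilon\ge1/n$. Any $\omega<3$ makes the exponent of $n$ smaller than 2 at error $1/n$. More generally, it is smaller than 2 at error $n^{-c}$ for every $c<(7-\omega)/4$, because $(7-\omega)/4\le1/\gamma$. For $\omega=2.372$ this means $c<1.157$. The bound $9/4$ on the matrix multiplication exponent announced in [14] would lower $\gamma$ below $0.77$. None of our stated bounds depends on it.

### 5.2 A Limit on the Precision

Some power of $1/\epsilon$ is needed in the running time, at least on a word RAM. The proof adapts the linear-system reductions used for kernel density estimation [3].

**Theorem 9.** *Assume the randomized strong exponential time hypothesis (SETH). For every $0<\beta<1$ there is $C$ such that no randomized word-RAM algorithm approximates all VOA values within $n^{-C}$ in time $O(n^{2-\beta})$, even in dimension $O(\log n)$ with coordinates of $O(\log n)$ bits.*

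*Proof.* Under SETH there is $c$ such that the minimum Hamming distance between two $n$-point sets $X,Y\subseteq\{0,1\}^d$, with $d=c\log n$, cannot be found in time $O(n^{2-\beta/2})$ [4]. We may assume that all $2n$ points are distinct, by appending constant-weight identifiers to $X$ and $Y$ on disjoint coordinates.

Suppose that all VOA values can be computed within $\epsilon=n^{-C}$. Using one more coordinate, place $Y$ at height 0 and $X$ at height $h\in[1,d]$. Add $j\in\{0,1,2,3\}$ distinct points on the vertical axis, at distance about $d/\epsilon$ below the origin.

Fix $p\in X$. For each other original point $a$, let $\phi_a$ be the angle between $a-p$ and the downward direction. Let $W_k$ be the sum of $\Theta_{apb}^k$ over the original ordered pairs, and put $N_j=(2n+j-1)(2n+j-2)$. Then
$$N_j^2\,VOA(p)=N_j\Big(W_2+2j\sum_a\phi_a^2\Big)-\Big(W_1+2j\sum_a\phi_a\Big)^2+O(n^4\epsilon).$$
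The main term is a cubic in $j$ with leading coefficient $2\sum_a\phi_a^2$. A third finite difference recovers this coefficient within $O(n^4\epsilon)$. Placing the added points above the origin gives $\sum_a(\pi-\phi_a)^2$ in the same way. Subtraction yields
$$\sum_a\phi_a=\frac\pi2(n-1)+\sum_{i=1}^d n_i\arctan\frac{\sqrt i}h,$$
where $n_i$ counts the points of $Y$ at Hamming distance $i$ from $p$.

For $l=1,\dots,d$, take a difference quotient of step about $\sqrt\epsilon$ at a dyadic $h$ within $\epsilon$ of $\sqrt l$. This gives $\sum_i n_i\sqrt i/(l+i)$ within $O(n^4\sqrt\epsilon)$. By Cauchy's formula, the inverse of the matrix $(1/(l+i))_{l,i\le d}$ has entries of size $2^{O(d)}=n^{O(c)}$. For large $C$, rounding recovers every $n_i$ for every $p$.

Thus $O(d)$ calls, amplified by medians, determine the minimum Hamming distance. If each took $O(n^{2-\beta})$ time, this would contradict the choice of $c$. □

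## 6 Conclusions

The variance of angles is defined by triples of points, yet all its values can be approximated within $1/n$ in $\tilde O(dn^{1.814})$ real operations. The reason is that its moments reduce to potentials of lines. These potentials are preserved in expectation by one-dimensional projections, and they can be discretized with few Gaussians near any given point.

The result is asymptotic. Its polylogarithmic factors are large, and we have neither implemented the algorithm nor analyzed its numerical stability. The best exponent of $1/\epsilon$ remains open, as does an analogous guarantee for the distance-weighted score of [13].
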